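# Removing the Variance Term from the Stochastic Proximal Algorithm: Optimal Displacement Bounds for Convex Losses on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity bounds in stochastic convex optimization contain a constant describing the noise or the regularity of the losses. We show that such constants disappear when the error is measured as a length. The *displacement gap* of a point is the smallest root-mean-square translation of the individual losses after which that point attains the original optimal value. We consider lower semicontinuous convex losses, possibly extended-valued, whose minimum values are integrable and whose domains lie in a known convex set of diameter $D$. From $2T$ independent samples, the stochastic proximal algorithm with a data-calibrated, possibly infinite, step-size returns a point with displacement gap at most $300D\sqrt{\log(10/\delta)/T}$, with probability at least $1-\delta$. No variance bound, Lipschitz continuity, smoothness or constraint qualification is needed, and the dimension plays no role. The rate is optimal among all estimators. Under the corresponding extra assumptions, this single inequality yields the usual rates for Lipschitz, smooth, heavy-tailed and randomly constrained problems. It also tolerates a known fraction of outliers.

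**Keywords.** Stochastic Proximal Algorithm, Convex Optimization, Distribution-Free Bounds, Lyapunov Analysis.

## 1 Introduction

Let $(f_i)_{i\in\mathcal I}$ be proper lower semicontinuous convex functions on a separable Hilbert space $\mathcal H$, and let $\mathcal D$ be a distribution on $\mathcal I$. We study

$$\min_{x\in\mathcal H} f(x),\qquad f(x)=\mathbb E_{i\sim\mathcal D}[f_i(x)],$$

with solution set $S\neq\emptyset$. The Stochastic Proximal algorithm draws independent indices $i_t\sim\mathcal D$ and computes

$$x_{t+1}=\operatorname{prox}_{\gamma f_{i_t}}(x_t),\qquad \bar x_T=\frac1T\sum_{t=0}^{T-1}x_t. \tag{SProx}$$

**Complexity of SProx.** Convexity is enough to define this algorithm, but its rates have been obtained one class at a time. There are results for Lipschitz losses (Bertsekas, 2011), indicator functions (Nedić, 2010), smooth losses (Traoré et al., 2024) and strongly convex losses with finite variance at the solution (Asi and Duchi, 2019). For recent last-iterate rates, see Vaidyan et al. (2026). Convergence without rates is studied by Bianchi (2016) and Pischke (2026), under second-moment conditions.

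**Assumptions on the noise.** Our starting point is the thesis of Cortild (2025); see also Cortild et al. (2026). It analyzes Stochastic Gradient Descent (SGD) using only the variance at the solution. Viewing (SProx) as SGD on the Moreau envelopes $f_i^\gamma$, it obtains a bound for general convex losses. That bound concerns the surrogate $F^\gamma=\mathbb E_i[f_i^\gamma]$ and involves the solution variance of the surrogate.

The thesis observes that $f(\bar x_T)$ can be infinite, and that $\operatorname{dist}(\bar x_T,S)$ can decay arbitrarily slowly. It thus raises two questions. What should be measured for a general convex problem? And can one analysis recover the good bounds of all the special classes?

**Our contribution.** We answer both questions using the quantity

$$\operatorname{gap}(x)=\inf\Big\{\big(\mathbb E_i\|y_i-x\|^2\big)^{1/2}\;:\;\mathbb E_i[f_i(y_i)]\le\min f\Big\}. \tag{Gap}$$

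Each loss may be evaluated at its own point $y_i$, and we ask how close to $x$ these points can be while reaching the optimal value. Throughout, $\inf f_i$ is assumed integrable. The gap then vanishes exactly on $S$. Our results are as follows.

1. For every $T$ and $R>\operatorname{dist}(x_0,S)$, some problem-dependent step-size $\gamma\in(0,+\infty]$ achieves displacement $R/\sqrt T$, with both the value and the squared displacement averaged over the run (Theorem 3.1).
2. If the domains lie in a known convex set of diameter $D$, a step-size can be calibrated on $T$ additional samples so that, with probability at least $1-\delta$,
$$\operatorname{gap}(\bar x_T)\le300\,D\sqrt{\frac{\log(10/\delta)}{T}}.$$
This is our main result (Theorem 4.2). Both the parameters of the method and the bound depend only on $D$, $T$ and $\delta$. Theorem 4.3 extends it to contaminated samples.
3. Lipschitz constants, smoothness constants and noise moments, when they exist, convert this length into bounds on function values (Section 5).
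4. No estimator improves the rate, and a guarantee proportional to $\operatorname{dist}(x_0,S)$ is impossible without prior information on that distance (Theorem 6.1).

Convexity and boundedness are known to be insufficient for distribution-free learning in function value (Shalev-Shwartz and Ben-David, 2014, Section 12.2). They are sufficient in displacement. To our knowledge, no bound of this kind was previously available.

**The strategy.** Along every trajectory of (SProx), the energy

$$E_t=\|x_t-x_*\|^2+\sum_{s<t}\|x_{s+1}-x_s\|^2+2\gamma\sum_{s<t}\big(f_{i_s}(x_{s+1})-f_{i_s}(x_*)\big) \tag{Lyapunov}$$

is nonincreasing. This is classical (Bertsekas, 2011). The middle term is usually spent on absorbing a variance. We instead choose $\gamma$ so that this term is just large enough to exhaust $E_0$. The last sum is then nonpositive, while the mean squared step is of order $E_0/T$.

The difficulty is to find this step-size from data, with no control on the scale or the tails of the losses. We show that the middle term is governed, from above and below, by a monotone function of $\gamma$. Monotonicity reduces a search over all of $(0,+\infty]$ to concentration at two deterministic step-sizes.

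**Related ideas.** In deterministic optimization, Nesterov (2004, Section 3.2) bounds a distance to a separating hyperplane and converts it into a function gap afterwards; see also Grimmer (2019). Proximal steps of prescribed length are studied by Gruntkowska et al. (2025). Balancing a step-size against the observed trajectory underlies AdaGrad (Duchi et al., 2011), adaptive implicit updates (Campolongo and Orabona, 2020) and the bisection method of Carmon and Hinder (2022). Our calibration level is analogous to the trimming level of Lugosi and Mendelson (2021).

Section 2 introduces the setting. Sections 3 and 4 give the bounds in expectation and with high probability. Section 5 derives their consequences, Section 6 proves their sharpness, and Section 7 concludes. The proofs for Section 4 are in Appendix A.

## 2 Problem Formulation

**Problem 2.1.** *Let $\mathcal H$ be a separable real Hilbert space and $(\mathcal I,\mathcal D)$ a complete probability space. We minimize $f=\mathbb E_i[f_i]$, assuming that*

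1. *each $f_i\colon\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;*
2. *the map $(i,x)\mapsto f_i(x)$ is jointly measurable, and $i\mapsto\inf f_i$ is integrable;*
3. *$f$ is proper and $S=\operatorname{argmin}f$ is nonempty.*

We write $x_*$ for a point of $S$ and $\iota_C$ for the indicator function of a set $C$. The symbol $\mathbb E_i$ denotes expectation over the index alone. For $0<\gamma<+\infty$, set

$$P_i^\gamma=\operatorname{prox}_{\gamma f_i},\qquad a_i^\gamma(x)=x-P_i^\gamma x,\qquad f_i^\gamma(x)=f_i(P_i^\gamma x)+\frac{\|a_i^\gamma(x)\|^2}{2\gamma}.$$

When $\operatorname{argmin}f_i\ne\emptyset$, let $P_i^\infty$ be the projection onto this set and $a_i^\infty=\mathrm{Id}-P_i^\infty$. This defines (SProx) for $\gamma=+\infty$. All these maps are measurable in $i$.

We use three standard facts (Bauschke and Combettes, 2017, Chapters 12 and 23).

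**(P1)** For finite $\gamma$, we have $a_i^\gamma(x)/\gamma\in\partial f_i(P_i^\gamma x)$. Hence, for $u\in\operatorname{dom}f_i$,

$$2\gamma\big(f_i(P_i^\gamma x)-f_i(u)\big)\le\|x-u\|^2-\|P_i^\gamma x-u\|^2-\|a_i^\gamma(x)\|^2. \tag{1}$$

**(P2)** The map $P_i^\gamma$ is nonexpansive, and $\langle a_i^\gamma(x)-a_i^\gamma(z),x-z\rangle\ge\|a_i^\gamma(x)-a_i^\gamma(z)\|^2$.

**(P3)** The curve $\gamma\mapsto P_i^\gamma x$ is continuous. As $\gamma\to+\infty$, it converges to $P_i^\infty x$ if $\operatorname{argmin}f_i\neq\emptyset$, and its norm tends to infinity otherwise.

In (Gap), the infimum is over measurable maps $i\mapsto y_i$. The next lemma shows that the gap is a faithful measure of optimality, which controls all the surrogates $F^\lambda$ at once.

**Lemma 2.2 (Displacement gap).** *Consider Problem 2.1. The function $\operatorname{gap}$ is convex, $1$-Lipschitz, and vanishes exactly on $S$. Moreover,*

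$$\operatorname{gap}(x)^2=\sup_{\lambda>0}\;2\lambda\big(F^\lambda(x)-\min f\big).$$

*Proof.* Let $\mathcal C=\{y\in L^2(\mathcal D;\mathcal H):\mathbb E_if_i(y_i)\le\min f\}$. This set is convex, and it is closed by Fatou's lemma. Its constant elements are the points of $S$. Since $\operatorname{gap}(x)$ is the distance from the constant $x$ to $\mathcal C$, the first claims follow, and the infimum in (Gap) is attained.

Call the supremum $M$. The inequality $f_i^\lambda(x)\le f_i(y_i)+\|y_i-x\|^2/(2\lambda)$ gives $M\le\operatorname{gap}(x)^2$.

Conversely, let $M'>M$ and $s(\lambda)=\mathbb E_i\|a_i^\lambda(x)\|^2$. By (1) with $u=x_*$, (P3) and dominated convergence, $s$ is continuous. Also,

$$2\lambda\big(\mathbb E_if_i(P_i^\lambda x)-\min f\big)+s(\lambda)\le M.$$

Since $\inf f_i$ is integrable, this gives $s(\lambda)<M'$ for small $\lambda$. If $s(\lambda)=M'$ for some $\lambda$, it gives $(P_i^\lambda x)_i\in\mathcal C$. Otherwise $s<M'$ everywhere. Then (P3) and Fatou's lemma show that $P_i^\infty x$ exists almost surely and that $\mathbb E_i\|a_i^\infty(x)\|^2\le M'$, and clearly $(P_i^\infty x)_i\in\mathcal C$. In both cases $\operatorname{gap}(x)^2\le M'$. □

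## 3 Bounds in Expectation

To a run of (SProx) we associate

$$Q(\gamma)=\sum_{t=0}^{T-1}\|x_{t+1}-x_t\|^2,\qquad \bar y_i=\frac1T\sum_{t=0}^{T-1}P_i^\gamma x_t.$$

The points $\bar y_i$ are used only in the analysis.

**Theorem 3.1 (Bound in expectation).** *Consider Problem 2.1, and let $T\ge1$ and $R>\operatorname{dist}(x_0,S)$. There is a step-size $\gamma\in(0,+\infty]$ for which*

$$\mathbb E[f_i(\bar y_i)]\le\min f\qquad\text{and}\qquad\mathbb E\|\bar y_i-\bar x_T\|^2\le\frac{R^2}{T}.$$

*The expectations are over the run and an independent $i\sim\mathcal D$. One may take any finite $\gamma$ with $\mathbb E Q(\gamma)=R^2$, and $\gamma=+\infty$ if there is none.*

*Proof.* Choose $x_*$ with $\|x_0-x_*\|<R$. For finite $\gamma$, summing (1) gives

$$2\gamma\sum_{t<T}\big(f_{i_t}(x_{t+1})-f_{i_t}(x_*)\big)+Q(\gamma)\le\|x_0-x_*\|^2. \tag{2}$$

The pairs $(x_t,i_t)$ and $(x_t,i)$ have the same law. By Jensen's inequality,

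$$2\gamma T\big(\mathbb Ef_i(\bar y_i)-\min f\big)\le R^2-\mathbb EQ(\gamma),\qquad \mathbb E\|\bar y_i-\bar x_T\|^2\le\frac{\mathbb EQ(\gamma)}T.$$

This proves the claim when $\mathbb EQ(\gamma)=R^2$.

Inequality (2) also gives

$$Q(\gamma)\le\|x_0-x_*\|^2+2\gamma\sum_{t<T}\big(f_{i_t}(x_*)-\inf f_{i_t}\big).$$

By (P2) and (P3), each trajectory depends continuously on $\gamma$. Thus $\mathbb EQ$ is continuous by dominated convergence, and it is below $R^2$ for small $\gamma$.

If it never equals $R^2$, it therefore stays below $R^2$. Fatou's lemma applied to the first step, together with (P3), then shows that $\operatorname{argmin}f_i\ne\emptyset$ almost surely. The trajectories converge as $\gamma\to+\infty$, and Fatou's lemma gives $\mathbb EQ(+\infty)\le R^2$. For this step-size $\bar y_i\in\operatorname{argmin}f_i$, so both conclusions hold. □

**Comparison to Cortild (2025).** Theorem 8.2 of that work bounds $\mathbb E F^\gamma(\bar x_T)-\min F^\gamma$ by a bias term plus a variance term, for any given step-size. Theorem 3.1 selects one step-size and yields

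$$\mathbb E F^\lambda(\bar x_T)-\min f\le\frac{R^2}{2\lambda T}\qquad\text{for every }\lambda>0.$$

The case $\lambda=\gamma$ is the classical inequality (2). The new information is that one run serves every $\lambda$, and different regularity classes call for different values of $\lambda$.

## 4 Bounds with High Probability

The step-size in Theorem 3.1 depends on the unknown distribution, and good runs may compensate for bad ones. We now remove both limitations.

**Assumption 4.1 (Known bounded domain).** *A closed convex set $K$ of known diameter $D\in(0,+\infty)$ contains $x_0$ and every $\operatorname{dom}f_i$.*

If a ball around $x_0$ is known to contain a solution, one can add its indicator to each loss. The optimal value is unchanged, and only the infimum of $f_i$ over the ball needs to be integrable. Under Assumption 4.1, $P_i^\infty$ always exists.

For $\gamma\in(0,+\infty]$, let $x^\gamma$ be a fixed point of $x\mapsto\mathbb E_iP_i^\gamma x$. We define the *scatter*

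$$q(\gamma)=\big(\mathbb E_i\|x^\gamma-P_i^\gamma x^\gamma\|^2\big)^{1/2}.$$

Lemma A.1 shows that $q$ is well defined, continuous and nondecreasing, with $q(0^+)=0$. For finite $\gamma$, the ratio $q(\gamma)^2/\gamma^2$ is the solution variance of the surrogate in Cortild (2025). Here we prescribe the value of $q$, so no assumption on that variance is needed.

**Calibrated SProx.** The inputs are $x_0$, $T$ and a length $r>0$.

1. Draw $T$ pilot samples, and let $\hat q$ be the scatter of their empirical distribution.
2. Choose $\hat\gamma\in(0,+\infty]$ such that
$$15r\le\hat q(\hat\gamma)\le30r,\qquad\text{or}\qquad\hat\gamma=+\infty\ \text{ and }\ \hat q(+\infty)\le30r. \tag{3}$$
3. Run (SProx) with step-size $\hat\gamma$ on $T$ fresh samples, and return $\bar x_T$.

Such a step-size exists almost surely, by continuity of $\hat q$. Any measurable choice independent of the fresh samples is allowed.

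**Theorem 4.2 (Main bound).** *Consider Problem 2.1 under Assumption 4.1. Let $T\ge1$, $\delta\in(0,1)$ and $\ell=\log(10/\delta)$. Run Calibrated SProx with $r=D\sqrt{\ell/T}$. With probability at least $1-\delta$,*

$$\operatorname{gap}(\bar x_T)\le300\,D\sqrt{\frac{\ell}{T}}.$$

We have not optimized the constant. The same method also tolerates outliers, including ones that make the sampled problem infeasible.

**Theorem 4.3 (Outliers).** *In the setting of Theorem 4.2, let $\varepsilon\in[0,1/2]$ be known. Suppose that the samples are drawn independently from $(1-\varepsilon)\mathcal D+\varepsilon\mathcal D'$. Here $\mathcal D'$ is any distribution over a jointly measurable family of proper lower semicontinuous convex functions with domains in $K$. Take $r=D\sqrt{\ell/T+\varepsilon}$. With probability at least $1-\delta$, a step-size satisfying (3) exists and*

$$\operatorname{gap}(\bar x_T)\le\frac{300\,r}{\sqrt{1-\varepsilon}},$$

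*where the gap refers to the uncontaminated problem.*

We complement these theorems with two practical facts, both for $\varepsilon=0$. First, a single run can certify its own accuracy.

**Proposition 4.4 (Observable certificate).** *Consider Problem 2.1 under Assumption 4.1. Fix $\gamma\in(0,+\infty]$ and $\ell\geq1$. With probability at least $1-3e^{-\ell}$,*

$$Q(\gamma)\ge29D^2\ell\quad\Longrightarrow\quad\operatorname{gap}(\bar x_T)^2\le\frac{3Q(\gamma)}T.$$

Second, the scale of the losses affects only the computing time, through an iterated logarithm.

**Proposition 4.5 (Cost of calibration).** *In the setting of Theorem 4.2, fix the pilot sample, a guess $\gamma_0>0$ and $\delta'\in(0,1)$. If $\hat q(+\infty)\le20r$, set $n=2$. Otherwise, let $\hat q(\gamma_\dagger)=20r$ and set*

$$n=2+\log\big(1+|\log(\gamma_\dagger/\gamma_0)|\big).$$

*With probability at least $1-\delta'$, a randomized search finds a step-size satisfying (3) using $O(Tn\log(n/\delta'))$ proximal evaluations on the pilot sample. It does not need to know $n$.*

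**Remark 4.6 (Finite step-sizes).** *In Theorem 4.2, one may replace $\hat\gamma$ by $\min\{\hat\gamma,\Gamma\}$ for any fixed finite $\Gamma$. With the same probability, the points $\bar y_i$ obey the same displacement bound, and $\mathbb E_if_i(\bar y_i)\le\min f+9r^2/(2\Gamma)$.*

## 5 Recovering Bounds on Function Values

Regularity enters only at this stage, after the algorithm has run. In the next statement, $K$ is a closed convex set of diameter $D\le+\infty$. We take $p\in(1,2]$, with $p=2$ if $K$ is unbounded.

**Proposition 5.1 (From displacement to values).** *Consider Problem 2.1. Let $x$ be a square-integrable random point of $K$, independent of $i$. Let $y$ be a random point of $K$ with $\mathbb Ef_i(y)\le\min f$ and $\mathbb E\|y-x\|^2\le\beta^2$. Set $B_p=D^{2/p-1}\beta^{2-2/p}$, with $B_2=\beta$.*

1. *Suppose $f_i=h_i+\iota_{C_i}$, where $C_i\subset K$ and $h_i$ is $G_i$-Lipschitz on $K$. Let $\mathsf G_p=(\mathbb EG_i^p)^{1/p}<+\infty$. Then*
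$$\mathbb E\operatorname{dist}(x,C_i)^2\le\beta^2,\qquad\mathbb Eh_i(x)-\min f\le \mathsf G_pB_p.$$
2. *Suppose $f_i=h_i+\iota_K$, where $h_i$ is convex and differentiable on $\mathcal H$, and $\|\nabla h_i(u)-\nabla h_i(z)\|\le L\|u-z\|^\nu$ with $\nu\in(0,1]$. Let $\sigma_p=(\mathbb E\|\nabla h_i(x_*)\|^p)^{1/p}<+\infty$. Then*
$$\mathbb Ef(x)-\min f\le2L\beta^{1+\nu}+2\sigma_pB_p.$$
*For $\nu=1$, the right-hand side can be replaced by $\big(\beta\sqrt{L/2}+\sqrt{\sigma_pB_p}\big)^2$.*

*Proof.* Let $d=x-y$ and $p'=p/(p-1)\geq 2$. Since $\|d\|\le D$, we have $(\mathbb E\|d\|^{p'})^{1/p'}\le B_p$.

In the first case, $y\in C_i$ almost surely and $h_i(x)\le h_i(y)+G_i\|d\|$. Hölder's inequality concludes.

In the second case, put $\xi_i=\nabla h_i(x_*)$ and

$$g_i(z)=h_i(z)-h_i(x_*)-\langle\xi_i,z-x_*\rangle\ge0.$$

By independence and optimality of $x_*$ over $K$, the number $w=\mathbb E\langle\xi_i,x-x_*\rangle$ is nonnegative. Moreover,

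$$\mathbb Ef(x)-\min f=\mathbb Eg_i(x)+w,\qquad\mathbb Eg_i(y)+w\le\mathbb E\langle\xi_i,d\rangle\le\sigma_pB_p.$$

Add the two inequalities $g_i(y\pm d)\le g_i(y)\pm\langle\nabla g_i(y),d\rangle+L\|d\|^{1+\nu}$, and use $g_i(y-d)\ge0$. This gives $g_i(x)\le2g_i(y)+2L\|d\|^{1+\nu}$, which proves the first bound.

If $\nu=1$, then $\|\nabla g_i\|^2\le2Lg_i$, so $\sqrt{g_i}$ is $\sqrt{L/2}$-Lipschitz. The same holds for $\sqrt{g_i+w}$. The triangle inequality in $L^2$ gives the sharper bound. □

**Corollary 5.2 (Simultaneous rates).** *In the setting of Theorem 4.2 or 4.3, let $\kappa=\ell/T+\varepsilon$. On one event of probability at least $1-\delta$, the following bounds hold up to absolute constants, for every $p$ and $\nu$ for which the respective assumptions are satisfied.*

| Losses | Quantity | Bound |
|---|---|---|
| Arbitrary | $\mathbb E_i\operatorname{dist}(\bar x_T,\operatorname{dom}f_i)^2$ | $D^2\kappa$ |
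| As in Proposition 5.1(1) | $\mathbb E_ih_i(\bar x_T)-\min f$ | $\mathsf G_pD\,\kappa^{1-1/p}$ |
| As in Proposition 5.1(2) | $f(\bar x_T)-\min f$ | $LD^{1+\nu}\kappa^{(1+\nu)/2}+\sigma_pD\,\kappa^{1-1/p}$ |

*Proof.* Fix the output, and take a family $(y_i)$ attaining its gap. The first row follows from $y_i\in\operatorname{dom}f_i$, and the others from Proposition 5.1. □

**Comparison to Bertsekas (2011), Nedić (2010) and Cortild (2025).** Apply Proposition 5.1 to Theorem 3.1, with $\beta=R/\sqrt T$. For Lipschitz losses we get $\mathsf G_2R/\sqrt T$, and for indicator functions we get $R^2/T$. These are the classical tuned bounds, with their constants. For $L$-smooth losses,

$$\mathbb Ef(\bar x_T)-\min f\le\left(\sqrt{\frac{LR^2}{2T}}+\sqrt{\frac{\sigma_2R}{\sqrt T}}\right)^2.$$

When $\sigma_2=0$, this is the bound $LR^2/(2T)$ obtained for SGD in Cortild (2025, Corollary 2.6). One step-size rule gives all three results.

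**Comparison to methods for sampled constraints.** Patrascu and Necoara (2018) assume linear regularity of the sets $C_i$, and Fercoq et al. (2019) rely on a dual solution. Their bounds hold in expectation. On a known bounded set, the first two rows of Corollary 5.2 need neither condition. They hold with high probability and allow an objective with infinite gradient variance.

**Comparison to adaptive and clipped gradient methods.** The individual exponents in Corollary 5.2 are familiar. AdaGrad adapts to smoothness and noise in expectation (Levy et al., 2018). Truncation at a level set from a variance bound gives logarithmic dependence on $\delta$ (Nazin et al., 2019). The exponent $1-1/p$ is optimal under a $p$-th moment bound (Vural et al., 2022). Here these rates follow from one inequality, which remains valid when none of those assumptions holds.

The price is a proximal oracle. For a single loss, the gap equals $\operatorname{dist}(x,S)$. In high dimension, $T$ gradient steps need not reduce this distance by more than a constant factor (Nesterov, 2004, Theorem 2.1.7).

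## 6 Sharpness

An *estimator* is any measurable, possibly randomized, rule that sees $N$ independently sampled losses in full and returns a point $\hat x$. Its computing time is unlimited.

**Theorem 6.1 (Lower bounds).** *Fix $N\geq1$ and an estimator.*

1. *For every $\delta\in(0,1/4)$, there is a problem on an interval of length $D$ for which, with probability at least $2\delta$,*
$$\operatorname{gap}(\hat x)\ge\frac D3\min\left\{1,\sqrt{\frac{\log(1/(4\delta))}{N}}\right\}.$$
2. *For every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-contaminated problem on that interval for which $\operatorname{gap}(\hat x)\ge D\sqrt\varepsilon/2$ with probability at least $1/2$.*
3. *For every $R>0$, there is a problem with $f_i=\iota_{C_i}$ on $\mathbb R^{N+1}$ and $\operatorname{dist}(0,S)=R$ for which*
$$\mathbb E\operatorname{dist}(\hat x,C_i)^2\ge \frac{R^2}{e(N+1)}.$$
4. *For no $c<1$ does the estimator satisfy $\operatorname{gap}(\hat x)\le c\operatorname{dist}(0,S)$ with probability at least $2/3$ on all problems on $\mathbb R$.*

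Thus Theorems 4.2 and 4.3 are optimal up to absolute constants whenever $\delta\le1/8$ and $\ell\le T$. The displacement in Theorem 3.1 is asymptotically within a factor $\sqrt e$ of the best possible. The last statement explains why a radius must be supplied, in the spirit of Carmon and Hinder (2024).

*Proof.* (1) Let $K=[-D/2,D/2]$. Consider the two problems in which the loss is $\iota_{\{\pm D/2\}}$ with probability $\pi$, and $\iota_K$ otherwise. Their gaps are at least $\sqrt\pi\,|x\mp D/2|$. Every point therefore has gap at least $\sqrt\pi D/2$ in one of them.

With probability $(1-\pi)^N$, every sampled loss is $\iota_K$. The output then has the same conditional law in both problems. In one of them, the gap is consequently at least $\sqrt\pi D/2$ with probability at least $(1-\pi)^N/2$. Choose $\pi=1-(4\delta)^{1/N}$, and use $1-e^{-u}\ge\frac12\min\{1,u\}$.

(2) Take $\pi=\varepsilon/(1-\varepsilon)$, and contaminate each of these two problems with the singleton loss of the other. The sampling laws coincide, and $\pi\ge\varepsilon$.

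(3) Let $d=N+1$, and draw $u$ uniformly from $\{\pm R/\sqrt d\}^d$. Set $C_i=\{x:x_i=u_i\}$, with $i$ uniform on $\{1,\dots,d\}$. A given coordinate is unseen with probability $(1-1/d)^N\ge1/e$. On that event, its conditional mean squared error is at least $R^2/d$. The bound holds on average over $u$, and hence for some $u$.

(4) On the deterministic problem $f_i(x)=|x-1|$, the guarantee forces $\hat x\ne0$ with probability at least $2/3$. Now replace the loss by $\iota_{\{0\}}$ with a probability $\pi>0$ such that $(1-\pi)^N>1/2$. Then $\hat x\ne0$ with probability greater than $1/3$. But $S=\{0\}$, so the guarantee requires $\hat x=0$ with probability at least $2/3$. □

## 7 Conclusion and Perspectives

For convex losses with integrable minimum values on a known bounded set, the optimal worst-case displacement depends only on the diameter, the sample size and the confidence level. The stochastic proximal algorithm attains it, up to a constant, once its steps are calibrated to the right length. The usual variance terms arise when that length is converted into a function value.

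### 7.1 Future Work

- Calibration revisits the pilot sample. Can a one-pass method achieve Theorem 4.2 with no dependence on the scale of the losses?
- What is the best displacement bound for the last iterate?
- What is the exact minimax constant in expectation? Our results place it asymptotically between $e^{-1/2}$ and $1$.

## A Proofs of the High-Probability Bounds

We prove Theorem 4.3, of which Theorem 4.2 is the case $\varepsilon=0$. In this appendix, $\mathbb E_i$ refers to the sampling law, including any outliers, and $\mathbb E_{\mathcal D}$ to the uncontaminated law. We fix $\ell\geq1$ and $r^2=D^2(\ell/T+\varepsilon)$. Note that $\|a_i^\gamma(x)\|\le D$ for all $x\in K$.

### A.1 The Scatter Is Monotone

**Lemma A.1.** *Consider any distribution over a jointly measurable family of proper lower semicontinuous convex functions with domains in $K$.*

1. *For each $\gamma\in(0,+\infty]$, a fixed point $x^\gamma\in K$ exists. The vectors $b_i^\gamma=a_i^\gamma(x^\gamma)$ have mean zero and, almost surely, do not depend on its choice. For every $x\in K$,*
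$$\mathbb E_i\|a_i^\gamma(x)-b_i^\gamma\|^2\le\langle\mathbb E_ia_i^\gamma(x),x-x^\gamma\rangle, \tag{4}$$
$$\Big|q(\gamma)-\big(\mathbb E_i\|a_i^\gamma(x)\|^2\big)^{1/2}\Big|\le\big(D\,\|\mathbb E_ia_i^\gamma(x)\|\big)^{1/2}. \tag{5}$$
2. *The function $q$ is continuous and nondecreasing on $(0,+\infty]$. For finite $\lambda\ge\gamma$, we have $q(\lambda)\le(\lambda/\gamma)q(\gamma)$.*
3. *If some $u\in K$ lies in $\operatorname{dom}f_i$ with probability at least $1-\varepsilon$, then $q(0^+)\le2D\sqrt\varepsilon$.*

*Proof.* (1) The map $x\mapsto\mathbb E_iP_i^\gamma x$ is nonexpansive from the bounded closed convex set $K$ to itself. It has a fixed point by the Browder–Göhde–Kirk theorem, and the fixed-point equation reads $\mathbb E_ib_i^\gamma=0$. Taking expectations in (P2) gives (4). Applying (4) at another fixed point proves uniqueness of $b^\gamma$. Inequality (5) follows from (4) and the triangle inequality in $L^2$.

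(2) Let $\gamma<\lambda<+\infty$. By (P1) and monotonicity of $\partial f_i$,

$$\Big\langle\frac{b_i^\gamma}\gamma-\frac{b_i^\lambda}\lambda,\;(x^\gamma-x^\lambda)-(b_i^\gamma-b_i^\lambda)\Big\rangle\ge0.$$

The term containing $x^\gamma-x^\lambda$ has mean zero. Taking expectations and using the Cauchy–Schwarz inequality gives

$$\big(q(\lambda)-q(\gamma)\big)\Big(\frac{q(\lambda)}\lambda-\frac{q(\gamma)}\gamma\Big)\le0.$$

Hence $q(\gamma)\le q(\lambda)\le(\lambda/\gamma)q(\gamma)$, which also proves continuity at finite step-sizes.

Now apply (5) at $x=x^\infty$ and let $\gamma\to+\infty$. By (P3) and bounded convergence, $a_i^\gamma(x^\infty)\to b_i^\infty$ in $L^2$. Since $b_i^\infty$ has mean zero, $q(\gamma)\to q(+\infty)$.

(3) If $u\in\operatorname{dom}f_i$, then (1) with $x=u$ gives $\|a_i^\gamma(u)\|^2\le\gamma(f_i(u)-\inf f_i)$, which tends to zero with $\gamma$. By bounded convergence,

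$$\limsup_{\gamma\to0}\mathbb E_i\|a_i^\gamma(u)\|^2\le\varepsilon D^2,\qquad\limsup_{\gamma\to0}\|\mathbb E_ia_i^\gamma(u)\|\le\varepsilon D.$$

Conclude with (5). □

### A.2 The Scatter Controls the Trajectory

Fix a deterministic $\gamma\in(0,+\infty]$. Let $\mathbb E_t$ denote conditional expectation given $i_0,\dots,i_{t-1}$, and set

$$s_t=\mathbb E_i\|a_i^\gamma(x_t)\|^2,\qquad V=\sum_{t<T}s_t,\qquad Z_t(u)=\|x_t-u\|^2-\|x_{t+1}-u\|^2.$$

The losses themselves need not concentrate. We therefore apply the exponential supermartingale argument of Freedman (1975) to the bounded variables $Z_t(u)$.

**Lemma A.2.** *For each fixed $u\in K$, with probability at least $1-e^{-\ell}$,*

$$\sum_{t<T}\mathbb E_tZ_t(u)\le\frac V2+9D^2\ell. \tag{6}$$

*Proof.* Write $Z_t=Z_t(u)$. We have $|Z_t|\le D^2$ and $|Z_t|\le2D\|x_{t+1}-x_t\|$, so $\mathbb E_tZ_t^2\le4D^2s_t$. Put $\theta=1/(8D^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

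$$\mathbb E_te^{-\theta Z_t}\le\exp\big(-\theta\,\mathbb E_tZ_t+\theta s_t/2\big).$$

Thus $\exp\big(\theta\sum_{t<T}(\mathbb E_tZ_t-Z_t-s_t/2)\big)$ has expectation at most one. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$\sum_{t<T}\mathbb E_tZ_t\le\sum_{t<T}Z_t+\frac V2+8D^2\ell.$$

The sum of the $Z_t$ telescopes and is at most $D^2\le D^2\ell$. □

**Lemma A.3.** *With probability at least $1-e^{-\ell}$, both of the following implications hold:*

$$q(\gamma)\ge9r\ \Longrightarrow\ V\ge18Tr^2,\qquad\quad q(\gamma)\le40r\ \Longrightarrow\ V\le300^2\,Tr^2.$$

*Proof.* Expanding the square and using (4),

$$\mathbb E_tZ_t(x^\gamma)=2\langle\mathbb E_ia_i^\gamma(x_t),x_t-x^\gamma\rangle-s_t\ge2\,\mathbb E_i\|a_i^\gamma(x_t)-b_i^\gamma\|^2-s_t.$$

Let $v=\sqrt{V/T}$, and work on the event (6) for $u=x^\gamma$. The triangle inequality in $L^2$, taken over $t$ and $i$, gives

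$$\big(v-q(\gamma)\big)^2\le\frac1T\sum_{t<T}\mathbb E_i\|a_i^\gamma(x_t)-b_i^\gamma\|^2\le\frac34v^2+\frac92r^2. \tag{7}$$

If $v^2<18r^2$, then (7) gives $q(\gamma)<2\sqrt{18}\,r<9r$. This proves the first implication.

If $q(\gamma)\le40r$ and $v>300r$, then

$$\big(v-q(\gamma)\big)^2-\frac34v^2\ge\frac{v^2}4-80rv+1600r^2>100r^2.$$

This contradicts (7), and proves the second. □

### A.3 Calibration

We use Bernstein's inequality in Hilbert spaces, a consequence of Pinelis (1994, Theorem 3.4). Let $W_1,\dots,W_T$ be independent and centered, with $\|W_j\|\le B$ and $\mathbb E\|W_j\|^2\le\sigma^2$. Then, with probability at least $1-2e^{-\ell}$,

$$\Big\|\frac1T\sum_{j=1}^TW_j\Big\|\le\sigma\sqrt{\frac{2\ell}T}+\frac{2B\ell}{3T}. \tag{8}$$

**Lemma A.4.** *With probability at least $1-8e^{-\ell}$, a step-size satisfying (3) exists, and every such step-size obeys*

$$q(\hat\gamma)\le40r,\qquad\text{and}\qquad q(\hat\gamma)\ge9r\ \text{ if }\hat\gamma<+\infty.$$

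*Proof.* Fix a deterministic $\gamma$, write $q=q(\gamma)$, and let $\hat{\mathbb E}$ denote the pilot average. Apply (8) to $Db_i^\gamma$ and to $\|b_i^\gamma\|^2-q^2$. In both cases one can take $B=D^2$ and $\sigma=Dq$. With probability at least $1-4e^{-\ell}$,

$$D\|\hat{\mathbb E}b_i^\gamma\|\le\omega,\qquad\big|\hat{\mathbb E}\|b_i^\gamma\|^2-q^2\big|\le\omega,\qquad\text{where }\omega=\sqrt2\,qr+\tfrac23r^2.$$

Now apply (5) to the empirical distribution, at the population fixed point $x^\gamma$. It gives

$$\sqrt{(q^2-\omega)_+}-\sqrt\omega\le\hat q(\gamma)\le\sqrt{q^2+\omega}+\sqrt\omega.$$

If $q\le9r$, then $\omega\le13.4r^2$ and $\hat q(\gamma)<15r$. If $q=40r$, then $\omega\le57.3r^2$ and $\hat q(\gamma)>30r$.

We use these estimates at no more than two step-sizes. Lemma A.1 with $u=x_*$ gives $q(0^+)\le2r$, so the following choices are possible.

- If $q(+\infty)>9r$, choose a finite $\gamma_-$ with $q(\gamma_-)=9r$. Otherwise set $\gamma_-=+\infty$.
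- If $q(+\infty)>40r$, choose $\gamma_+$ with $q(\gamma_+)=40r$.

With probability at least $1-8e^{-\ell}$, we have $\hat q(\gamma_-)<15r$, and also $\hat q(\gamma_+)>30r$ if $\gamma_+$ is defined. On this event, continuity of $\hat q$ shows that (3) has a solution.

Let $\hat\gamma$ be any solution. If it is finite, monotonicity of $\hat q$ forces $\hat\gamma>\gamma_-$. Then $\gamma_-$ is finite and $q(\hat\gamma)\ge9r$. If $\gamma_+$ is defined, monotonicity forces $\hat\gamma<\gamma_+$, so $q(\hat\gamma)\le40r$. If it is not defined, $q\le40r$ everywhere. □

### A.4 Proof of the Main Results

*Proof of Theorems 4.2 and 4.3.* Condition on a pilot sample in the event of Lemma A.4, and on the chosen step-size $\gamma=\hat\gamma$. With conditional probability at least $1-2e^{-\ell}$, both Lemma A.3 and inequality (6) for $u=x_*$ apply. The total failure probability is at most $10e^{-\ell}=\delta$.

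By Jensen's inequality and Lemma A.3,

$$\mathbb E_{\mathcal D}\|\bar y_i-\bar x_T\|^2\le\frac{V}{(1-\varepsilon)T}\le\frac{300^2r^2}{1-\varepsilon}. \tag{9}$$

It remains to show that $\mathbb E_{\mathcal D}f_i(\bar y_i)\le\min f$. If $\gamma=+\infty$, this holds because $\bar y_i$ minimizes $f_i$.

Let $\gamma$ be finite, and consider the right-hand side of (1) with $x=x_t$ and $u=x_*$. Its mean under the sampling law is $\mathbb E_tZ_t(x_*)-s_t$. For an outlier, it is at least $-2D^2$. Applying (1) to the uncontaminated losses therefore gives

$$2\gamma(1-\varepsilon)\big(\mathbb E_{\mathcal D}f_i(P_i^\gamma x_t)-\min f\big)\le\mathbb E_tZ_t(x_*)-s_t+2\varepsilon D^2.$$

Sum over $t$, and use convexity and (6):

$$2\gamma(1-\varepsilon)T\big(\mathbb E_{\mathcal D}f_i(\bar y_i)-\min f\big)\le9D^2\ell+2\varepsilon TD^2-\frac V2\le9Tr^2-\frac V2. \tag{10}$$

Since $q(\gamma)\ge9r$, Lemma A.3 gives $V\ge18Tr^2$. The right-hand side of (10) is nonpositive. Thus $(\bar y_i)$ is feasible in (Gap), and (9) concludes the proof. □

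For Remark 4.6, decreasing the step-size preserves $q(\gamma)\le40r$, so (9) still holds. Dropping the term $-V/2$ in (10) gives the stated bound on the value.

*Proof of Proposition 4.4.* Write $Q=Q(\gamma)$ and $W_t=\|x_{t+1}-x_t\|^2/D^2\in[0,1]$. Then

$$\mathbb E_te^{\pm W_t/2}\le\exp\big(\pm\tfrac12\mathbb E_tW_t+\tfrac14\mathbb E_tW_t\big).$$

The argument of Lemma A.2 gives $|Q-V|\le V/2+2D^2\ell$ with probability at least $1-2e^{-\ell}$. Intersect this event with (6) for $u=x_*$.

If $Q\ge29D^2\ell$, it follows that $18D^2\ell\le V\le2Q+4D^2\ell\le3Q$. The family $(\bar y_i)$ is then feasible in (Gap), by (10) with $\varepsilon=0$ if $\gamma$ is finite, and automatically otherwise. Its mean squared displacement is at most $V/T\le3Q/T$. □

### A.5 Computing the Step-Size

We use Cortild (2025, Theorems 2.3 and B.2). Let $\Phi$ be an average of convex $1$-smooth functions, with minimizer $z_*$ and solution variance $\sigma_*^2$. The average $\bar z_N$ of $N$ iterates of SGD with step-size $\eta\in(0,1)$ satisfies

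$$\mathbb E\Phi(\bar z_N)-\min\Phi\le\frac{\|z_0-z_*\|^2}{2\eta N}+\frac{\eta\sigma_*^2}{2(1-\eta)}. \tag{11}$$

*Proof of Proposition 4.5.* Fix a trial value $\gamma$. Let $\Phi_i=\gamma f_i^\gamma$, or $\Phi_i=\frac12\operatorname{dist}(\cdot,\operatorname{argmin}f_i)^2$ if $\gamma=+\infty$. These functions are convex and $1$-smooth, with gradients $a_i^\gamma$. Their pilot average $\Phi$ has a minimizer $z_*\in K$ and solution variance $\hat q(\gamma)^2$.

Run SGD on $\Phi$ from $x_0$ for $N=\lceil T/\eta^2\rceil$ steps. One further pass computes $\tilde q=(\hat{\mathbb E}\|a_i^\gamma(\bar z_N)\|^2)^{1/2}$. Convexity and smoothness give

$$\big(\tilde q-\hat q(\gamma)\big)^2\le\hat{\mathbb E}\|a_i^\gamma(\bar z_N)-a_i^\gamma(z_*)\|^2\le2\big(\Phi(\bar z_N)-\min\Phi\big).$$

For $\eta\le1/2$, inequality (11) bounds the expectation by $2\eta(r+\hat q(\gamma))^2$. Take $\eta$ to be a sufficiently small absolute constant. By Markov's inequality, with probability at least $3/4$,

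$$|\tilde q-\hat q(\gamma)|\le\frac{r+\hat q(\gamma)}{100}. \tag{12}$$

This costs $O(T)$ proximal evaluations. At the $k$-th trial, use the median of $O(\log((k+1)/\delta'))$ independent repetitions. A union bound makes (12) valid at every trial with probability at least $1-\delta'$.

First try $\gamma=+\infty$, and accept it if $\tilde q\le29r$. This happens whenever $\hat q(+\infty)\le20r$. If it is rejected, search the grid $\{\gamma_0(5/4)^j:j\in\mathbb Z\}$, accepting when $16r\le\tilde q\le29r$. By (12), any accepted value satisfies (3).

By Lemma A.1, the grid point in $[\gamma_\dagger,\frac54\gamma_\dagger)$ has scatter in $[20r,25r]$, so it would be accepted. By (12) and monotonicity, each rejection tells us on which side of the trial value this point lies. Doubling $|j|$ and then bisecting therefore ends after $O(n)$ trials. □
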